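# Approximate Linearization Across a Slowly Moving Shock

Claude

*Autonomous unpublished manuscript*

## Exponentially Large Tangent and Adjoint Errors in a Scalar Transonic Model, and a Correction

**Abstract.** Earlier work has shown that a contractive iteration $u\mapsto u+A(u)R(u)$ yields correct sensitivities in the limit even when $A$ is linearized only approximately. This work asks what happens under mesh refinement when a shock moves during the solution process. We study Burgers' equation with a weak relaxation source on $N$ cells, discretized with a smooth, strictly monotone flux. It is solved from a uniform state by explicit or implicit pseudo-time stepping at a fixed CFL number, with a local time step that decreases as the shock passes. Suppose the derivative of the time step is underestimated by any fixed fraction. Then, at any fixed and sufficiently small residual tolerance, the tangent and adjoint sensitivities are exponentially large in $N$, although the true value is 1. They need order $N^2$ iterations to converge, against $O(N\log N)$ for the flow. We find the exact exponent in the slow-shock limit. A rescaling that uses no derivative of $A$ restores a mesh-independent bound and convergence in $O(N\log N)$ iterations.

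## 1 Introduction

Design sensitivities in computational fluid dynamics can be obtained by linearizing the iteration that solves the flow problem. The iteration usually has the form $u^{k+1}=u^k+A(u^k)R(u^k)$, where $R$ is the residual and $A$ contains the local time steps, the preconditioner and the linear solver. The derivative of $A$ is troublesome to compute. Since it is multiplied by $R$, it is often approximated or dropped.

Griewank et al. [2] proved derivative convergence for contractive iterations in which the preconditioner is not differentiated. Padway and Mavriplis [1] analyzed general approximations in the pseudo-time accurate tangent and adjoint, and related the error to the residual and to the error in the derivative of $A$. On a transonic airfoil mesh they observed that the largest departure from the complex-step sensitivities was comparable to the linear solver tolerance. Transient growth of exactly differentiated iterations has since been studied in [3, 4]. These analyses concern a fixed discrete problem. Mesh refinement at shocks is treated by Giles and Ulbrich [5], and more recently in [6, 7], where the issue is whether discrete sensitivities approximate those of the PDE. We know of no analysis of an approximately linearized solver under mesh refinement with a moving shock.

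This case deserves attention because a shock typically crosses many cells on its way to its steady position, and the tangent is concentrated in the same cells as the residual. For a scalar model with a sufficiently slow shock, we show that the resulting errors multiply from cell to cell. Let $\epsilon\in(0,1]$ be the fraction of the time step derivative that is omitted. Under the assumptions of Section 2 we prove the following.

1. At a fixed, sufficiently small residual tolerance, the computed sensitivity is at least $e^{c\epsilon^2N}$ for large $N$. The true sensitivity is 1 on every mesh (Proposition 1).
2. In the slow-shock limit the growth is $e^{\epsilon\kappa}$ per cell crossed, where $\kappa>0$ is an explicit integral over the discrete shock profile (Proposition 2). It does not depend on the CFL number, on whether the solver is implicit, or on whether the residual Hessian is retained.
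3. A diagonal rescaling gives a bounded sensitivity. It reduces the number of iterations needed from order $N^2$ to $O(N\log N)$ (Propositions 3 and 4).

The first result covers the matrix inverse identity of [1], used with a model linear solver of any fixed tolerance in $(0,1/2]$. It does not contradict the tangent error inequality of [1]. That inequality contains the product of the linearization error, the residual and the current sensitivity error, and we show that the accumulated effect of this product can dominate.

The proofs use several known ideas. Discrete shock profiles go back to Jennings [8], and $\ell^1$ contraction of monotone schemes is classical [9]. Our lower bound adapts the relative entropy principle behind the Donsker–Varadhan formula [10]. The constant $\kappa$ is a geometric phase of the kind surveyed in [11].

Section 2 describes the solver and Section 3 the discrete shock. Sections 4 and 5 establish the growth, Section 6 develops the correction, and Section 7 gives iteration counts and an example. Each proposition closes the derivation that proves it.

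## 2 Background and Model Solver

### 2.1 Governing Equation

Burgers' equation with a source is a standard model of transonic duct flow [12]. We take
$$
(u^2/2)_x=\beta(D-u),\qquad u(0)=1,\quad u(1)=-1,
$$
with design variable $D\in[-1/4,1/4]$ and objective $L=\int_0^1u\,dx$. The parameter $\beta>0$ sets the speed of the shock in pseudo-time. It will be small but independent of the mesh.

### 2.2 Spatial Discretization

Let $N\ge2$, $h=1/N$ and $\mathcal I=[-3/2,3/2]$. The numerical flux $F$ is smooth on $\mathcal I^2$, with $F(y,y)=y^2/2$ and partial derivatives $F_1>0>F_2$. Set $F_{i+1/2}=F(u_i,u_{i+1})$ on interior faces and $F_{1/2}=F_{N+1/2}=1/2$. The residual, whose sign is opposite to that in [1], and the objective are
$$
R_i=F_{i-1/2}-F_{i+1/2}+\beta h(D-u_i),\qquad L=h\mathbf 1^Tu .
$$
The Jacobian $J=\partial R/\partial u$ is tridiagonal with positive off-diagonal entries, and
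$$
\mathbf 1^TR=\beta(D-L),\qquad \mathbf 1^TJ=-\beta h\mathbf 1^T,\qquad R_D:=\partial R/\partial D=\beta h\mathbf 1. \tag{1}
$$
At steady state $L=D$, so the true sensitivity is exactly 1.

### 2.3 Steady-State Solver

Let $s$ be smooth on $\mathcal I$ with $s>0$ and $s'>0$. It represents the wave speed that sets the local time step. In the Euler equations this speed is larger on the supersonic side of a transonic normal shock, which motivates the sign of $s'$. For a CFL number $\nu>0$ define
$$
T=\operatorname{diag}\big(\nu/s(u_i)\big),\qquad P=T^{-1}-\theta J,\qquad A=(1-\eta)P^{-1}.
$$
The iteration is
$$
u^{k+1}=u^k+H^k,\qquad H^k=A(u^k)R(u^k),\qquad u^0=-\mathbf 1. \tag{2}
$$

The choice $\theta=1$ is implicit pseudo-transient continuation, and any $\nu$ is allowed. The choice $\theta=0$ is forward Euler, for which we assume $\nu(\max F_1+\max|F_2|)<\min s$. The number $\eta\in[0,1/2]$ models a linear solver that returns $1-\eta$ times the exact solution. Its relative residual is $\eta$ in every norm.

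### 2.4 A Review of the Approximate Tangent and Adjoint

Let $dJ[v]$ be the derivative of $J$ in the direction $v$. For $\epsilon,\chi\in[0,1]$ we consider $v^0=0$ and
$$
v^{k+1}=v^k+A(Jv^k+R_D)-P^{-1}\Big[\frac{1-\epsilon}{\nu}\operatorname{diag}\big(s'(u_i^k)v_i^k\big)-\chi\theta\,dJ[v^k]\Big]H^k, \tag{3}
$$
with all matrices evaluated at $u^k$. This family includes the following cases.

| Linearization | $\epsilon$ | $\chi$ |
|---|---|---|
| Exact derivative of (2) | $0$ | $1$ |
| Frozen time step | $1$ | $1$ |
| Frozen $A$, as in [2] | $1$ | $0$ |
| Inverse identity $dA\approx-A\,dP\,A$, as in [1] | $\eta$ | $1-\eta$ |

The computed sensitivity after $n$ steps is $g_n=h\mathbf 1^Tv^n$. If (3) is written as $v^{k+1}=\widetilde B_kv^k+A_kR_D$, the corresponding pseudo-time accurate adjoint is
$$
\Lambda^n=h\mathbf 1,\qquad \Lambda^k=\widetilde B_k^T\Lambda^{k+1},\qquad g_n=\sum_{k<n}(\Lambda^{k+1})^TA_kR_D .
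$$
Every statement about $g_n$ therefore holds in both modes.

Throughout, $c$ and $C$ are positive constants that depend only on $F,s,\nu,\theta$, as do the constants in $O(\cdot)$. We assume $\beta\le\beta_0$, where $\beta_0$ is a sufficiently small constant of the same kind. The norm $\|\cdot\|$ is the $\ell^1$ norm or its induced matrix norm. Inequalities between vectors or matrices are entrywise, and $X=Y(1+O(\sigma))$ means $|X-Y|\le C\sigma Y$.

## 3 Development of the Discrete Shock Structure

### 3.1 Positivity of the Linearized Scheme

For $u\in\mathcal I^N$ put
$$
G=(I-\theta JT)^{-1},\qquad Q=I+(1-\eta)JTG .
$$
Since $P^{-1}=TG$ and $G$ commutes with $JT$,
$$
Q=I+JA=T^{-1}(I+AJ)T .
$$
The matrix $I-\theta JT$ has nonpositive off-diagonal entries and column sums $1+\theta\beta hT_{ii}$. Hence $G\ge0$, with column sums in $[1-C\beta h,1]$. By (1), the column sums of $Q$ lie in $[1-C\beta h,\lambda]$, where $\lambda=1-c\beta h$ is fixed from now on.

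For every tridiagonal $X$ with entries bounded by $\sigma$ in modulus, we have
$$
G\ge cI,\qquad Q\ge cI,\qquad |X|+|XG|+|GX|\le C\sigma Q. \tag{4}
$$
For $\theta=0$ this holds because $G=I$ and all three diagonals of $Q$ are at least $c$. For $\theta=1$ we have $Q=\eta I+(1-\eta)G$. The entries of the identities $(I-JT)G=I=G(I-JT)$ give $G_{ii}\ge c$, $G_{ji}\ge cG_{j\pm1,i}$ and $G_{ji}\ge cG_{j,i\pm1}$, which imply (4).

The resolvent identity also gives $\|Q(u)-Q(u')\|\le C\|u-u'\|$.

### 3.2 Convergence of the Nonlinear Problem

Write $R^k=R(u^k)$ and $r_k=\|R^k\|$. Initially $R^0=\beta h(1+D)\mathbf 1$. We show by induction that $-1\le u^k_i\le3/2$, $R^k\ge0$ and $r_k\le r_0$.

Suppose this holds for $u=u^k$. Then
$$
F_{i+1/2}=\tfrac12-\sum_{j\le i}R_j+\beta h\sum_{j\le i}(D-u_j),\qquad\text{so}\qquad |F_{i+1/2}-\tfrac12|\le3\beta. \tag{5}
$$
For $12\beta\le\delta\le1/2$, call a cell *$\delta$-upstream* if $u_i>1-\delta$ and *$\delta$-downstream* if $u_i<-1+\delta$. The remaining cells form the *$\delta$-layer*.

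If cell $i<N$ is in the layer, (5) gives $F(u_i,u_{i+1})-F(u_i,u_i)\ge\delta/4$, so $u_{i+1}\le u_i-c\delta$. If cell $i<N$ is downstream, so is cell $i+1$, since otherwise monotonicity would give $F_{i+1/2}\le(1-\delta)^2/2$, contrary to (5). Thus the mesh consists, from left to right, of upstream cells, at most $C/\delta$ layer cells, and downstream cells. Some of these groups may be empty.

By (1), $L\le D\le1/4$, so cell $N$ is not upstream. A maximum of $u$ exceeding 1 must therefore occur at some $i<N$. There $u_i^2/2\le F_{i+1/2}$, and so
$$
-1\le u_i^k\le1+3\beta. \tag{6}
$$

Next, $H^k=(1-\eta)TGR^k\ge0$ and $\|H^k\|\le Cr_k\le C\beta$, so $-1\le u_i^{k+1}\le3/2$. If $\bar J$ is the mean of $J$ along the step, then
$$
R^{k+1}=\big[Q+(1-\eta)(\bar J-J)TG\big]R^k .
$$
By (4) the bracket equals $Q(1+O(\beta))$ and is nonnegative. By (1) it has the same column sums as $Q$. This closes the induction.

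It follows that $u^k$ increases to a steady state $u^*$, and that for $n\ge k$
$$
(1-C\beta h)r_k\le r_{k+1}\le\lambda r_k,\qquad \|u^n-u^k\|=\frac N\beta(r_k-r_n),\qquad \sum_{j\ge k}r_j\le\frac{CN}{\beta}r_k. \tag{7}
$$
In particular $\sum_kr_k\le CN$.

### 3.3 The Shift Mode

At the points $\pm(1,1)$ we have $F_1+F_2=\pm1$. Fix $\delta_0\le1/2$ so that $F_1$ and $F_2$ stay within $1/4$ of their values at these points on the surrounding squares of half-width $\delta_0$.

For each iterate define a positive vector $\pi=\pi^k$, with entries summing to 1, by
$$
F_1(u_i,u_{i+1})(T\pi)_i+F_2(u_i,u_{i+1})(T\pi)_{i+1}=0,\qquad 1\le i<N .
$$
The perturbation $T\pi$ changes no flux to first order, and represents a displacement of the shock.

The ratios $(T\pi)_{i+1}/(T\pi)_i=F_1/|F_2|$ lie in $[c,C]$. They are at least $1+c$ between $\delta_0$-upstream cells and at most $1-c$ between $\delta_0$-downstream cells. Let $\xi$ be the first cell that is not $\delta_0$-upstream. Since the $\delta_0$-layer has bounded width,
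$$
\pi_l\le Ce^{-c|l-j|}\pi_j\quad\text{if } l\le j\le\xi\ \text{ or }\ \xi\le j\le l. \tag{8}
$$
Hence $\pi_\xi\ge c$, and
$$
\pi_i\ge c\quad\text{whenever }|u_i|\le1/2. \tag{9}
$$

In one step the logarithms of the ratios change by at most $C\|H^k\|$ in total. Also $JT\pi=-\beta hT\pi$, which gives $G\pi\le\pi$ and $Q\pi=\pi-(1-\eta)\beta hGT\pi$. Therefore
$$
\pi^{k+1}=\pi^k(1+O(r_k)),\qquad Q_k\pi^k=\pi^k(1+O(\beta h)). \tag{10}
$$

### 3.4 Number of Cells Crossed

Suppose $r_n\le r_k/2$, and put $\Delta=u^n-u^k\ge0$. By (5) and (7), each face flux changes by at most $r_k$ between steps $k$ and $n$. On a face between two cells that are $\delta_0$-upstream at step $k$, the change is at least
$$
\big(F_1(1,1)-\tfrac14\big)\Delta_i+\big(F_2(1,1)-\tfrac14\big)\Delta_{i+1}.
$$
Summing over these faces shows that those cells contribute at most $2Nr_k+C$ to $\|\Delta\|$. The same argument with reversed signs applies to the cells that are $\delta_0$-downstream at step $n$.

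On the other hand, $\|\Delta\|\ge Nr_k/(2\beta)$. Each $\Delta_i$ is at most 3, and the layers at the two steps contain at most $C$ cells. For $\beta\le1/16$ we conclude that
$$
\#\{i:\ u_i^k<-\tfrac12,\ u_i^n>\tfrac12\}\ge\frac{Nr_k}{12\beta}-C. \tag{11}
$$

## 4 Exponential Growth Proof for the Approximate Linearization

We change variables to $w^k=T_k^{-1}v^k$ and define
$$
z=\frac{s'}{s},\qquad a_i^k=z(u_i^k)H_i^k\ge0,\qquad S_k=\operatorname{diag}\frac{s(u_i^{k+1})}{s(u_i^k)} .
$$
Since $dJ[v]H=dJ[H]v$, equation (3) becomes $w^{k+1}=M_kw^k+b^k$. Suppressing the step index,
$$
M=S(Q-GY),\qquad Y=(1-\epsilon)\operatorname{diag}(a)-\chi\theta\,dJ[H]\,T,\qquad b=(1-\eta)SGR_D .
$$
The matrix $Y$ is tridiagonal with entries $O(r_k)$. By (4),
$$
M=Q(1+O(r_k))\ge0,\qquad b\ge c\beta h\mathbf 1,\qquad \|b\|\le C\beta. \tag{12}
$$
Consequently $w^k\ge c\beta h\mathbf 1$ for $k\ge1$, and $ch\|w^k\|\le g_k\le Ch\|w^k\|$.

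By (1), $\mathbf 1^TdJ[H]=0$, so $\mathbf 1^TY=(1-\epsilon)a^T$. Moreover $S_{ii}=1+a_i+O(r_k^2)$, and the column sums of $G$ are $1+O(\beta h)$. For every probability vector $q$ this gives
$$
\mathbf 1^TMq=\mathbf 1^TQq+\epsilon\,a^Tq+O\big(r_k\|Qq-q\|+r_k^2+\beta hr_k\big). \tag{13}
$$
The term $\epsilon a^Tq$ is the source of the growth. To exploit it without knowing the shape of $w^k$, we compare $M$ with a matrix that transports the shift mode exactly.

Let $\sigma=r_k+\beta h$, and let $\widehat Q$ be $Q$ with each column divided by its sum. By (10), the vector $\mu=\pi^{k+1}-\widehat Q\pi^k$ satisfies $|\mu|\le C\sigma\pi^k$. Its entries sum to zero, so we may put
$$
\Phi_j=-\sum_{l\le j}\mu_l=\sum_{l>j}\mu_l .
$$
Applying (8) to the first sum when $j\le\xi$, and to the second otherwise, gives $|\Phi_j|\le C\sigma\pi_j^k$.

Define $X_{j+1,j}=-X_{jj}=\Phi_j/\pi^k_j$ for $j<N$, with all other entries zero. Then $X\pi^k=\mu$ and $\mathbf 1^TX=0$. By (4) and (12), the matrix $K=\widehat Q+X$ satisfies
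$$
K\ge0,\qquad \mathbf 1^TK=\mathbf 1^T,\qquad K\pi^k=\pi^{k+1},\qquad M=K(1+O(\sigma)). \tag{14}
$$

For $k\ge1$ consider
$$
E_k=\sum_i\pi_i^k\log\frac{w_i^k}{\pi_i^k}.
$$
The lower bound on $w^k$ and Jensen's inequality give $\log(c\beta h)\le E_k\le\log\|w^k\|$. Since $w^{k+1}\ge Mw^k$, Jensen's inequality with weights $K_{ji}\pi_i^k/\pi_j^{k+1}$ gives
$$
\pi_j^{k+1}\log\frac{w_j^{k+1}}{\pi_j^{k+1}}\ \ge\sum_{i:\,K_{ji}>0}K_{ji}\pi_i^k\Big(\log\frac{M_{ji}}{K_{ji}}+\log\frac{w_i^k}{\pi_i^k}\Big).
$$
We sum over $j$ and use $\log y\ge y-1-C(y-1)^2$ near $y=1$. Equations (14), (13) and (10) yield
$$
E_{k+1}-E_k\ \ge\ \mathbf 1^TM\pi^k-1-C\sigma^2\ \ge\ \epsilon\,(a^k)^T\pi^k-Cr_k^2-C\beta h .
$$
By (7), $\beta hn\le C\log(r_0/r_n)$. Summing over the steps therefore gives, for any $1\le k_0\le n$,
$$
\log g_n\ \ge\ \epsilon\sum_{k=k_0}^{n-1}(a^k)^T\pi^k-C\sum_{k\ge k_0}r_k^2-C\log\frac1{hr_n}. \tag{15}
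$$

The gain in (15) is linear in the residual and the loss is quadratic, so we start the estimate once the shock has slowed down. Let $\rho=c_1\min\{\beta,\epsilon\}$, with $c_1\le1/2$ to be chosen. Let $k_0$ be the first index with $r_{k_0}\le\rho$. Then $k_0\ge1$ and $r_{k_0}\ge\rho/2$.

If $r_n\le\rho/4$, then by (11) at least $cN\rho/\beta-C$ cells pass through $[-1/2,1/2]$ between steps $k_0$ and $n$. They do so in increments of size $O(\beta)$, so by (9) each contributes at least $c$ to the first sum in (15). By (7), the second sum is at most $CN\rho^2/\beta\le Cc_1\epsilon N\rho/\beta$. Choosing $c_1$ small proves the following.

**Proposition 1.** *For the solver of Section 2 there are $\beta_0,c,C>0$, depending only on $F,s,\nu,\theta$, with the following property. Let $0<\beta\le\beta_0$ and $0<\epsilon\le1$. For all admissible $N,D,\eta,\chi$, and every $n$ with $r_n\le c\min\{\beta,\epsilon\}$,*
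$$
g_n\ \ge\ (hr_n)^C\exp\big(c\,\epsilon\min\{1,\epsilon/\beta\}\,N\big).
$$

**Corollary 1.** *Fix such $\beta$ and $\epsilon$, and a sufficiently small tolerance $t>0$. If the solver stops at the first $n$ with $r_n\le tr_0$, then $g_n\ge e^{c\epsilon^2N}$ for all large $N$. This applies in particular to the inverse identity, with $\epsilon=\eta>0$. Hence the sensitivity error has no mesh-independent bound in terms of the linear and nonlinear tolerances.*

Indeed, $r_n\ge tr_0/2$ at termination, so the prefactor in Proposition 1 decays only polynomially in $N$.

## 5 Proof of the Exact Growth Rate for Slow Shocks

### 5.1 The Profile Constant

For $y\in[-1,1]$ we have $F(y,y)\le1/2\le F(y,-1)$. There is therefore a unique $\psi(y)\in[-1,y]$ with $F(y,\psi(y))=1/2$. The map $\psi$ is a diffeomorphism of $[-1,1]$, with $\psi'=F_1/|F_2|$ and $\psi(y)<y$ in the interior. Its interior orbits $\psi^j(y)$, $j\in\mathbb Z$, are steady discrete shock profiles.

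Since $\psi'(1)>1>\psi'(-1)$, the derivatives $(\psi^j)'(y)$ decay geometrically as $j\to\pm\infty$, locally uniformly in $(-1,1)$. We may thus define
$$
\omega(y)=\frac{s(y)}{\sum_{j\in\mathbb Z}s(\psi^j(y))\,(\psi^j)'(y)},\qquad \kappa=\int_{-1}^1\omega(y)\frac{s'(y)}{s(y)}\,dy>0. \tag{16}
$$
The function $\omega$ is continuous with values in $(0,1)$. It is the share of the shift mode carried by a cell whose value is $y$. Let $\omega_\ell$ denote the same expression with the sum restricted to $|j|\le\ell$.

### 5.2 Shape of the Tangent Near the Shock

We first show that propagated vectors become nearly invariant under $Q$, using a standard estimate for lazy Markov chains. By (4) we can write $Q=\alpha I+(1-\alpha)Q'$, with a constant $\alpha\in(0,1/2]$ and $\|Q'\|\le1$. With the binomial weights $p_j=\binom mj(1-\alpha)^j\alpha^{m-j}$,
$$
(Q-I)Q^m=(1-\alpha)\sum_{j=0}^{m+1}(p_{j-1}-p_j)(Q')^j .
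$$
The weights are unimodal with maximum $O(m^{-1/2})$, so this matrix has norm $O(m^{-1/2})$.

Take $m=\lceil\beta^{-2/5}\rceil$ and $k\ge m$. For $k-m\le l<k$ we have $\|M_l-Q_k\|\le Cm\beta$, and the column sums of $M_l$ are $1+O(\beta)$. If $W\ge0$ is nonzero and $W'=M_{k-1}\cdots M_{k-m}W$, it follows that
$$
\|W'-Q_k^mW\|\le Cm^2\beta\|W\|,\qquad \|W'\|\ge c\|W\|.
$$
The probability vector $q=W'/\|W'\|$ therefore satisfies
$$
\|Q_kq-q\|\le C\beta^{1/5}. \tag{17}
$$
By (10), so does $q=\pi^k$.

Now fix $\delta\in(0,\delta_0]$. Choose $\ell=\ell(\delta)$ larger than the bound on the width of the $\delta$-layer, and so large that:

- $|\omega_\ell-\omega|\le\delta$ on $[-1+\delta,1-\delta]$;
- $\sum_{|l-i|>\ell}\pi_l\le\delta$ for every cell $i$ of the $\delta$-layer.

The second condition can be met by (8), because $\xi$ lies in that layer or immediately after it. In the rest of this section $\beta$ is sufficiently small in terms of $\delta$, and $N\ge\ell/\delta$. Call $i$ a *core cell* at step $k$ if it lies in the $\delta$-layer and $\ell<i\le N-\ell$.

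Let $q$ be any probability vector satisfying (17). Since $(1-\eta)JT=(I-\theta JT)(Q-I)$, we have $\|JTq\|\le C\beta^{1/5}$. Summing the first $l$ entries of $JTq$ gives
$$
F_1(u_l,u_{l+1})(Tq)_l+F_2(u_l,u_{l+1})(Tq)_{l+1}=O(\beta^{1/5}).
$$
We apply this relation and (5) successively on both sides of a core cell $i$. For $|j|\le\ell$, with constants that may depend on $\ell$, we obtain
$$
u_{i+j}=\psi^j(u_i)+O_\ell(\beta),\qquad (Tq)_{i+j}=(\psi^j)'(u_i)\,(Tq)_i+O_\ell(\beta^{1/5}).
$$
Hence $\sum_{|j|\le\ell}q_{i+j}=q_i/\omega_\ell(u_i)+O_\ell(\beta^{1/5})$. The left side is at most 1, and for $q=\pi$ it is at least $1-\delta$. In every core cell, therefore,
$$
q_i\le\omega(u_i)+C\delta,\qquad \pi_i=\omega(u_i)+O(\delta). \tag{18}
$$

### 5.3 Summation over the Iteration History

By (6), the increments $H_i^k$ made by one cell while it is outside the $\delta$-layer total $O(\delta)$. The $2\ell$ cells nearest the boundaries contribute $O(\ell)$ in all. Thus the increments outside the core sum to $O(\delta N)$, while all increments sum to $O(N)$.

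Consider a cell with $\ell<i\le N-\ell$ that is $\delta$-upstream at step $n$. The sum of $\omega(u_i^k)z(u_i^k)H_i^k$ over its core steps is a Riemann sum with mesh $O(\beta)$, and equals $\kappa+O(\delta)$. A cell that is still downstream contributes nothing, and at most $\ell$ cells remain in the layer. The number of upstream cells is $Nx_n+O(\delta N)$, where
$$
x_n=\frac{1+L(u^n)}2=\frac{1+D}{2}\Big(1-\frac{r_n}{r_0}\Big)
$$
measures the shock position. From (18) we obtain
$$
\sum_{k<n}(a^k)^T\pi^k=\kappa Nx_n+O(\delta N),\qquad \sum_k(a^k)^Tq^k\le\kappa Nx_n+C\delta N. \tag{19}
$$
The second sum may run over any set of steps $k<n$ at which the probability vectors $q^k$ satisfy (17).

For a lower bound on $g_n$, we use (15) with $k_0=1$, together with (19) and $\sum_kr_k^2\le C\beta N$. This gives
$$
\log g_n\ge\epsilon\kappa Nx_n-C\delta N-C\log\frac1{hr_n}.
$$

For an upper bound, write $w^n=\sum_{j=1}^nM_{n-1}\cdots M_jb^{j-1}$ and follow each term separately. In each of its first $m$ steps, its norm is multiplied by at most $\lambda e^{C\beta}$. In each later step its direction $q^k$ satisfies (17), so by (13) its norm is multiplied by at most
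$$
\lambda\exp\big(\epsilon(a^k)^Tq^k+C\beta^{1/5}r_k\big).
$$
Using $m\beta\le C$, (12) and (19), we find
$$
g_n\le Ch\beta\sum_{j=1}^n\lambda^{n-j}e^{\epsilon\kappa Nx_n+C\delta N}\le Ce^{\epsilon\kappa Nx_n+C\delta N}.
$$
Replacing $\delta$ by a constant multiple gives the result.

**Proposition 2.** *Fix $F,s,\nu,\theta$ as in Section 2. For every $\delta>0$ there are $\beta_\delta>0$ and $N_\delta$ such that, for $0<\beta\le\beta_\delta$, $N\ge N_\delta$, all $\epsilon,\chi\in[0,1]$, all admissible $D,\eta$ and all $n\ge1$,*
$$
(hr_n)^C\,e^{(\epsilon\kappa x_n-\delta)N}\ \le\ g_n\ \le\ e^{(\epsilon\kappa x_n+\delta)N}.
$$

**Corollary 2.** *Fix $\epsilon\in(0,1]$ and $t\in(0,1)$, and stop the solver at the first $n$ with $r_n\le tr_0$. Then*
$$
\lim_{\beta\to0}\ \limsup_{N\to\infty}\ \Big|\frac{\log g_n}{N}-\epsilon\kappa\,\frac{(1+D)(1-t)}2\Big|=0 .
$$
*The same holds with $g_n$ replaced by its difference from the exact derivative of the solution process.*

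The last assertion follows by applying the upper bound with $\epsilon=0$. Note that $\chi$ does not appear in the exponent. Retaining the expensive Hessian term has no effect on the limiting rate, which is set by the derivative of the local time step.

## 6 Development of a Rescaled Linearization

With $A$ frozen, the homogeneous tangent update is $w\mapsto SQw$. The factor $Q$ is conservative up to damping, and the growth comes from $S$. We therefore propose
$$
v^{k+1}=S_k^{-1}\big[v^k+A_k(J_kv^k+R_D)\big]. \tag{20}
$$
In each cell, the frozen update is multiplied by the new local time step divided by the old one. Since $S_k^{-1}-I=O(r_k)$, this is an approximate linearization in the sense of [1]. It uses no derivative of $A$, and it costs one diagonal scaling per step in either mode.

In the variables $w^k=T_k^{-1}v^k$, equation (20) reads
$$
w^{k+1}=Q_kw^k+(1-\eta)G_kR_D .
$$
For the model problem it follows that $w^k\ge0$ and $\|w^k\|\le\beta/(1-\lambda)\le CN$.

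Stability holds much more generally. Let $T_k=\operatorname{diag}(\nu_k/s_i^k)$ with arbitrary positive numbers $\nu_k$ and $s_i^k$, and let $S_k=\operatorname{diag}(s_i^{k+1}/s_i^k)$. Suppose that $J_k$ has nonnegative off-diagonal entries and nonpositive column sums, as for a conservative monotone scheme on any mesh. If $\theta=0$, suppose also that $I+J_kT_k\ge0$.

As in Section 3.1, $G_k$ and $Q_k$ are then nonnegative with norm at most 1. Multiplying (20) by $\operatorname{diag}(s^{k+1})$ gives
$$
\operatorname{diag}(s^{k+1})v^{k+1}=Q_k\operatorname{diag}(s^k)v^k+\nu_k(1-\eta)G_kR_D .
$$
Taking norms, and transposing for the adjoint, proves the following.

**Proposition 3.** *Under these sign conditions, the rescaled tangent (20) and its adjoint satisfy*
$$
\sum_is_i^{k+1}|v_i^{k+1}|\le\sum_is_i^k|v_i^k|+\nu_k\|R_D\|,\qquad \max_i\frac{|\Lambda_i^k|}{s_i^k}\le\max_i\frac{|\Lambda_i^{k+1}|}{s_i^{k+1}} .
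$$
*For the solver of Section 2 with $\beta\le\beta_0$, the rescaled sensitivity satisfies $0\le g_n\le C$ for all $n$, $N$ and admissible $D$.*

## 7 Impact on Sensitivity Convergence

### 7.1 Results for Iteration Counts

We return to the solver of Section 2. The steady tangent $v^*=-J(u^*)^{-1}R_D$ is nonnegative, and $\|v^*\|=N$ by (1). Both (3) and (20) have the form
$$
v^{k+1}=v^k+A_k(J_kv^k+R_D)+f^k,\qquad \|f^k\|\le Cr_k(1+\|v^k\|).
$$
By (7), $\|J_k-J(u^*)\|\le CN\lambda^k$. The error $d^k=T_k^{-1}(v^k-v^*)$ therefore obeys
$$
\|d^{k+1}\|\le\lambda e^{Cr_k}\|d^k\|+CN^2\lambda^k .
$$
Choose $k_1=\lceil C\beta^{-1}N\log N\rceil$, independently of $D$, so that $\sum_{k\ge k_1}r_k\le1$. Since $v^{k_1}\ge0$, iterating gives
$$
|g_n-1|\le C\big(1+g_{k_1}+N(n-k_1)\big)\lambda^{n-k_1},\qquad n\ge k_1 .
$$
All these linearizations thus converge on a fixed mesh, in agreement with [1, 2]. For $t\in(0,1)$, let $n_t$ be the first index from which $|g_n-1|\le t$ holds permanently. Then
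$$
n_t\le\frac{CN}{\beta}\log\frac{N(1+g_{k_1})}{\beta t}. \tag{21}
$$

It remains to bound $g_{k_1}$. For the rescaled linearization, Proposition 3 gives $g_{k_1}\le C$.

For the exact linearization, $g_{k_1}\ge0$ is the derivative in $D$ of $L(u^{k_1})\in[-1,1/4]$. Its integral over the design interval is at most $5/4$. Hence $g_{k_1}\le2N$ outside a set of designs of measure at most $1/N$.

For $\epsilon>0$, (12) and $\sum_kr_k\le CN$ give $g_{k_1}\le e^{CN}$, so the bound (21) is of order $N^2$. Conversely, take $n=\lfloor c'N^2\rfloor$. By (7), $r_n\to0$ as $N\to\infty$, and
$$
\log\frac1{hr_n}\le C\beta c'N+C\log\frac N\beta .
$$
If $c'$ is small in terms of $\beta$ and $\epsilon$, Proposition 1 gives $g_n>2$ for all large $N$.

**Proposition 4.** *Fix the solver of Section 2, with $0<\beta\le\beta_0$, and fix $t\in(0,1)$. As $N\to\infty$, with implied constants that may also depend on $\beta,t,\epsilon$:*

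1. *The flow reaches $\|u^n-u^*\|\le t$ in $O(N\log N)$ iterations.*
2. *The linearization (3) with any fixed $\epsilon\in(0,1]$ has $n_t=\Theta(N^2)$ for every $D$.*
3. *The exact linearization has $n_t=O(N\log N)$ outside a set of designs of measure at most $1/N$.*
4. *The rescaled linearization (20) has $n_t=O(N\log N)$ for every $D$.*

### 7.2 Results for a Flux with an Explicit Profile

Take $F(a,b)=ab/2+a-b$ and $s(y)=2+y$, which satisfy our assumptions. Then $\psi(y)=(2y-1)/(2-y)$, so $\psi(\tanh\zeta)=\tanh(\zeta-\gamma)$ with $\gamma=\frac12\log3$. Equation (16) becomes
$$
\kappa=\int_{-\infty}^{\infty}\frac{\operatorname{sech}^4\zeta\ d\zeta}{\sum_j\big(2+\tanh(\zeta-j\gamma)\big)\operatorname{sech}^2(\zeta-j\gamma)} .
$$
The Fourier transform of $(2+\tanh\zeta)\operatorname{sech}^2\zeta$ at frequency $p$ is $(2-\mathrm ip/2)\,\pi p/\sinh(\pi p/2)$. By Poisson summation, the denominator equals $4/\gamma$ with relative error below $10^{-5}$. The numerator integrates to $4/3$, so to the same accuracy
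$$
\kappa\approx\tfrac16\log3\approx0.183 .
$$

In the slow-shock limit, freezing the time step therefore triples the sensitivity for every six cells crossed. For $D=0$ and $N=400$, the leading factor $e^{\kappa N/2}$ is about $8\times10^{15}$. This figure only illustrates the rate, since Proposition 2 is asymptotic and we have not computed $\beta_\delta$ or $N_\delta$.

## 8 Conclusion and Future Work

The aim of this work was to learn whether an approximate linearization that is harmless on a fixed mesh remains so under refinement. For a scalar transonic model with a slow shock it does not. Omitting any fixed fraction of the time step derivative produces an error exponential in the number of cells, and delays sensitivity convergence to order $N^2$ iterations. The limiting exponent is determined by the discrete shock profile and the time step function. Rescaling by the ratio of successive time steps removes the growth without differentiating the solver.

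Our growth estimates rely on monotonicity, and on a shock whose passage decreases the local time step. They do not cover the Euler equations, second-order reconstruction, or the particular errors made by GMRES, and we have reported no flow computations. The rescaling (20) is well defined in those settings, and a refinement study on a transonic airfoil would be a natural test of it.

## References

1. Padway, E., Mavriplis, D.: Approximate linearization of fixed point iterations: error analysis of tangent and adjoint problems linearized about non-stationary points. arXiv:2104.02826 (2021)
2. Griewank, A., Bischof, C., Corliss, G., Carle, A., Williamson, K.: Derivative convergence for iterative equation solvers. Optim. Methods Softw. 2, 321–355 (1993)
3. Scieur, D., Bertrand, Q., Gidel, G., Pedregosa, F.: The curse of unrolling: rate of differentiating through optimization. Adv. Neural Inf. Process. Syst. 35 (2022)
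4. Mehmood, S., Knoll, F., Ochs, P.: Understanding the curse of unrolling. arXiv:2602.19733 (2026)
5. Giles, M., Ulbrich, S.: Convergence of linearized and adjoint approximations for discontinuous solutions of conservation laws. Parts 1 and 2. SIAM J. Numer. Anal. 48, 882–904 and 905–921 (2010)
6. Herty, M., Hüser, J., Naumann, U., Schilden, T., Schröder, W.: Algorithmic differentiation of hyperbolic flow problems. arXiv:2007.05330 (2020)
7. Schäfer, F.: Information geometric regularization for computing sensitivities of flows with shocks. arXiv:2608.09759 (2026)
8. Jennings, G.: Discrete shocks. Comm. Pure Appl. Math. 27, 25–37 (1974)
9. Crandall, M.G., Majda, A.: Monotone difference approximations for scalar conservation laws. Math. Comp. 34, 1–21 (1980)
10. Donsker, M.D., Varadhan, S.R.S.: On a variational formula for the principal eigenvalue for operators with maximum principle. Proc. Natl. Acad. Sci. USA 72, 780–783 (1975)
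11. Sinitsyn, N.A.: Stochastic pump effect and geometric phases in dissipative and stochastic systems. arXiv:0903.4231 (2009)
12. Embid, P., Goodman, J., Majda, A.: Multiple steady states for 1-D transonic flow. SIAM J. Sci. Stat. Comput. 5, 21–41 (1984)
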